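\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{effect}{Effect}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\title{Limits of Weighted Conditional Independence Testing\\ with Indirectly Heteroskedastic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting by inverse variances can greatly increase the power of a partial correlation test. We ask how much of this gain survives when the test must also keep its level under indirect heteroskedasticity, which arises at nodes that the test does not see. We consider linear structural causal models in which each Gaussian noise term is scaled by a function of one parent, bounded above and below but not assumed smooth. Tests must have uniform asymptotic level. Against local alternatives with a fixed number $k$ of Gaussian conditioning variables, we prove that no such test beats the best weights that depend only on the \emph{least useful pair} of conditioning variables. A test with weights tuned to the alternative attains this bound for $k\le2$, where the whole gain survives. For larger $k$ its type II error is within a factor $\binom k2$ of the bound. In particular, if two conditioning variables are independent of those that drive the variances, then unweighted partial correlation with a robust standard error is asymptotically most powerful, however strong the heteroskedasticity is and even if its form is known.
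\end{abstract}

\section{Introduction}

Constraint-based causal discovery assembles a graph from the outcomes of conditional independence (CI) tests \citep{sgs}. Each test looks at two variables $X,Y$ and a conditioning set $Z=(Z_1,\dots,Z_k)$. Since the rest of the graph is unknown, the test should keep its level whatever the other nodes do. In linear models the usual choice is partial correlation, computed from ordinary least squares (OLS) residuals.

When noise variances differ between observations, weighted least squares (WLS) is more efficient than OLS. \citet{gunther} bring this idea to CI testing. In their model, the noise of a node may be scaled by a function of one of its parents, and an expert names that parent. Their test, ParCorr-WLS, estimates the scale functions of $X$ and $Y$ and reweights the data, which gives large gains in power. They also identify an obstacle. Heteroskedasticity that arises at some other node can travel along the graph and reach $X$ and $Y$, and the expert's statements about $X$ and $Y$ do not describe it. They call this \emph{indirect} heteroskedasticity, and suggest that different expert knowledge or a different weighting scheme might deal with it.

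One might expect that indirect heteroskedasticity merely makes the weights imperfect, so that a robust standard error would repair the test. However, it also makes the regressions of $X$ and $Y$ on $Z$ nonlinear, although every structural equation has a linear mean. The unweighted partial covariance still vanishes under d-separation, but a weighted one need not. A test that guards against this possibility loses power even on data with no indirect heteroskedasticity.

\textbf{Our contributions} quantify this loss. We consider i.i.d.\ data from models with bounded scale functions, impose no smoothness, and require uniform asymptotic level. Power is measured against local alternatives with Gaussian $Z$ and fixed $k$.
\begin{itemize}
\item For every pair of conditioning variables, no valid test is more powerful than the best weighted residual covariance whose weights depend on that pair alone (Theorem~\ref{thm:lower}).
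\item Conversely, there is a valid test, with weights tuned to the alternative, that attains the resulting bound for $k\le2$. For $k\ge3$ it attains the bound up to a factor $\binom k2$ in the type II error (Theorem~\ref{thm:upper}).
\item Hence the power of optimal weighting is attainable for $k\le2$, and unattainable for $k\ge3$ whenever weighting helps at all. If two conditioning variables are independent of those that drive the variances, no valid test improves on OLS with a robust standard error (Corollaries~\ref{cor:ols} and~\ref{cor:three}).
\end{itemize}

\section{Related Work}

If a regression function is known to be linear, estimated weights are asymptotically as good as the true ones \citep{carroll,robinson}. Robinson's result needs no smoothness of the variance function. \citet{gunther} build on it, and their consistency proof assumes linear regressions of $X$ and $Y$ on $Z$. Our results do not contradict theirs, but limit its extension to general d-separations. If nothing is assumed about the regression function, OLS is efficient for the best linear predictor \citep{chamberlain}. Neither case covers our null hypothesis. It implies zero partial correlation \citep{spirtes98}, but also full conditional independence and further restrictions, and Theorem~\ref{thm:upper} shows that some of these can be used. \citet{mesters} use mean independence of the noise terms to identify the causal order when all nodes are observed.

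\citet{shahpeters} prove that a test valid over all continuous CI distributions has only trivial power. Under conditions on the accuracy of regression estimates, their generalised covariance measure is valid, and \citet{niu} show that it is optimal against local generalised partially linear alternatives. \citet{scheidegger} add weights to detect more alternatives, and \citet{shishah} use precision weights to gain efficiency under heteroskedasticity. Our model lies between these two regimes. Power at the rate $n^{-1/2}$ is available, but the constant is in general smaller than the efficiency bound for estimable regressions. We know of no earlier bound of this kind for structural causal models, or of the threshold at three conditioning variables.

Several devices in our proofs are borrowed. Hiding a variable in the fine digits of $Z$ is the idea of \citet{shahpeters}. Perturbing two regression functions by the same random signs, so that only their product is visible, is used by \citet{robins}; see also \citet{ritov}. What we add is a construction of such perturbations from linear equations and Gaussian noise, together with the constraint that this model places on them. Our test uses robust standard errors \citep{white}, the intersection--union principle \citep{berger}, and the observation of \citet{donald} that the bias of a series estimator in a partially linear model is a product of two approximation errors.

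\section{Problem setting}

\subsection{Heteroskedastic causal models and valid tests}

We use the parent-dependent version of the structural causal model (SCM) of \citet{gunther}. On a directed acyclic graph with nodes $V=(V^1,\dots,V^d)$, let
\begin{equation}\label{scm}
V^i:=\sum_{j\in\mathrm{pa}(i)}b_{ij}V^j+\varepsilon_i,\qquad \varepsilon_i=h_i(V^{H(i)})\,N_i ,
\end{equation}
where the $N_i$ are independent standard normal variables. The Borel function $h_i$ is constant or depends on one parent $H(i)$, which we call the \emph{driver} of $i$. A coefficient $b_{ij}$ may be zero, so an edge may act on the variance only. The model is \emph{$K$-bounded} if $d\le K$, $|b_{ij}|\le K$ and $1/K\le h_i\le K$.

A test $\varphi_n$, possibly randomised, sees $n$ independent copies of $k+2$ distinct nodes $(X,Y,Z)$, where $k\geq1$ is fixed. Let $\cN_K$ be the set of laws of $(X,Y,Z)$ in $K$-bounded models in which $Z$ d-separates $X$ and $Y$. We call $(\varphi_n)$ \emph{valid} at level $\alpha\in(0,1)$ if
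\[
\limsup_{n\to\infty}\ \sup_{Q\in\cN_K}\E_Q\varphi_n\le\alpha\qquad\text{for every }K .
\]
We write $\Phi$ for the standard normal distribution function and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

Our alternatives contain a weak confounder $E$, a weak edge $X\to Y$, or both. They have no indirect heteroskedasticity.

\begin{assumption}[Local alternatives]\label{ass}
Under $P_n$, we have $Z\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and
\[
X:=a^\top Z+c_nE+\sigma N_X,\qquad Y:=b^\top Z+c_nE+\beta_nX+\tau N_Y .
\]
Here $E,N_X,N_Y$ are independent standard normal variables, independent of $Z$. Each of $\sigma$ and $\tau$ is a function of one coordinate of $Z$, bounded above and bounded away from zero. Finally $c_n^2=\delta_1/\sqrt n$ and $\beta_n=\delta_2/\sqrt n$, where $\delta_1,\delta_2\ge0$ are not both zero.
\end{assumption}

The case $k=1$, $\delta_2=0$ has the form of the example model of \citet{gunther}. Put
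\[
\gamma=\delta_1+\delta_2\sigma^2,\qquad v=\sigma^2\tau^2,\qquad b_n=b+\beta_na .
\]
Given $Z$, the product of the two regression errors has mean $\gamma/\sqrt n$ and variance $v$, to leading order. A studentised sum of these products with weights $w(Z)$ therefore has asymptotic mean $\E[w\gamma]/\E[w^2v]^{1/2}$. Let $T\subset[k]=\{1,\dots,k\}$. By the Cauchy--Schwarz inequality, the best weight depending only on $Z_T$ and the resulting mean are
\begin{equation}\label{mu}
w_T=\frac{\E[\gamma\mid Z_T]}{\E[v\mid Z_T]},\qquad
\mu_T=\left(\E\,\frac{\E[\gamma\mid Z_T]^2}{\E[v\mid Z_T]}\right)^{1/2}.
\end{equation}
For $T\subset T'$ we have $\E[w_Tw_{T'}v]=\E[w_T\gamma]=\mu_T^2$, and hence
\begin{equation}\label{pyth}
\mu_{T'}^2-\mu_T^2=\E[(w_{T'}-w_T)^2v]\ge0 .
\end{equation}
Thus $\mu_\emptyset$ describes OLS and $\mu_{[k]}$ describes optimal weighting. Our results are expressed through
\[
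\mu_*=\min\{\mu_T:\ |T|=\min(k,2)\}.
\]

To compare nearby laws, let $P_0$ be the law with $Z\sim N(0,\Sigma)$ and $(X,Y)\mid Z\sim N(0,\operatorname{diag}(\sigma^2,\tau^2))$. For a symmetric $2\times2$ matrix $\Lambda$ of square-integrable functions of $Z$, let
\[
\ell_\Lambda=\Lambda_{11}\frac{X^2-\sigma^2}{2\sigma^4}+\Lambda_{22}\frac{Y^2-\tau^2}{2\tau^4}+\Lambda_{12}\frac{XY}{v}.
\]
A sequence of laws has \emph{local covariance} $\Lambda$ if the law of $(X-a^\top Z,\,Y-b_n^\top Z,\,Z)$ has $P_0$-density $1+n^{-1/2}\ell_\Lambda+o(n^{-1/2})$ in $L^2(P_0)$. We write $\Lambda[g]$ for the matrix with both diagonal entries $\delta_1$ and off-diagonal entry $g$. The sequence $P_n$ has local covariance $\Lambda[\gamma]$ (Supplement~\ref{sec:lower}).

\subsection{Effects of indirect heteroskedasticity on weighted partial correlation}

Two facts about the null hypothesis underlie our results. All proofs are in the Supplement. The first fact is that the conditioning variables that come first in the causal order retain some structure.

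\begin{effect}\label{eff:sides}
Let $Z$ d-separate $X$ and $Y$ in a $K$-bounded model, and let $Z_T$ consist of the first $|T|$ members of $Z$ in a causal order. Let $\cO$ be the set of nodes $X$, $Y$ and $Z_j$, $j\notin T$. From each $V^i$, $i\in\cO$, one can subtract a linear combination of earlier members of $Z$, with coefficients bounded in terms of $K$, so that the resulting variables $\tilde V^i$ have the following property. There is a partition $\cO=\cO_1\cup\cO_2$ that separates $X$ from $Y$ and satisfies:
\begin{enumerate}
\item[(a)] $\Cov(\tilde V^i,\tilde V^j\mid Z_T)=0$ for $i\in\cO_1$ and $j\in\cO_2$;
\item[(b)] if $T\neq\emptyset$ and $j\in\cO_2$, then $\E[\tilde V^j\mid Z_T]$ does not depend on the last member of $Z_T$.
\end{enumerate}
\end{effect}

If $|T|=2$, the regression in (b) is on a single node. The Gaussian noise of that node makes the regression smooth, however rough the scale functions are. It can then be removed accurately enough to permit weights that depend on $Z_T$. The second fact is that nothing more can be rescued.

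\begin{effect}\label{eff:hide}
In the setting of Assumption~\ref{ass}, let $k\ge3$ and $|T|=2$. Let $g(Z)$ be square-integrable with $\E[g\mid Z_T]=0$, and let $\epsilon,\eta\in(0,1)$. There are a constant $K$ and laws $Q_n$ such that:
\begin{enumerate}
\item[(a)] $(Q_n)$ has a local covariance whose entries are within $\epsilon$ of those of $\Lambda[g]$ in $L^2$;
\item[(b)] for large $n$, the law $Q_n^{\otimes n}$ is within $1/n$ in total variation of a finite mixture of laws $Q^{\otimes n}$ with $Q\in\cN_K$.
\end{enumerate}
In every model in this mixture, $Z\sim N(0,\Sigma)$ and each $Z_j$ has a constant scale function. The nodes $X,Y$ have the same drivers as under $P_n$, and their squared scale functions differ from $\sigma^2,\tau^2$ by constants of size $O(n^{-1/2})$. Every other node has $|h_i^2-1|\le\eta$.
\end{effect}

So an expert who names the drivers of $X$, $Y$ and $Z$ says the same thing, correctly, under these null models and under $P_n$.

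In the construction, the fine digits of the first conditioning variable determine a sign $\xi$, which the statistician cannot learn from $n$ observations. Through changes of variance only, $\xi$ enters the regression of $Y$ on the second conditioning variable and the regression of $X$ on the remaining ones. Both perturbations have size $n^{-1/4}$ and average out. Their product has size $n^{-1/2}$, does not depend on $\xi$, and looks like a conditional covariance.

\section{The power of valid tests and consequences for causal discovery}

\subsection{A bound for all valid tests}

Our first main theorem covers every valid test, including one designed with full knowledge of $\Sigma$, $\sigma$ and $\tau$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, every test that is valid at level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\E_{P_n}\varphi_n\le\Phi(\mu_*-z_\alpha).
\]
\end{theorem}

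The reason is that $\gamma-vw_T$ has conditional mean zero given $Z_T$. By Effect~\ref{eff:hide}, null models can imitate this part of the signal, and only $vw_T$ is left to detect.

\subsection{A valid weighted test}

Algorithm~\ref{alg} turns Effect~\ref{eff:sides} into a test $\psi_{T,w}$. For $T=\emptyset$ and $w=1$ we write $\psi_{\mathrm{OLS}}$. This is the one-sided OLS partial correlation test with a robust standard error, apart from a safeguard that is then inactive with probability tending to one.

\begin{algorithm}[ht]
\caption{The test $\psi_{T,w}$}\label{alg}
\KwData{$n$ observations of $(X,Y,Z)$, a set $T\subset[k]$ with $|T|\le2$, a positive weight function $w(Z_T)$, a level $\alpha$}
\KwResult{$1$ if conditional independence is rejected, otherwise $0$}
put $w_t=w(Z_{T,t})$ and $\langle x,y\rangle=\sum_{t=1}^n w_tx_ty_t$\;
divide $[-\log n,\log n]$ into $\lceil n^{0.3}\rceil$ equal intervals\;
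let $\mathcal S\subset\R^n$ be spanned by the data columns $Z_j$ and $f(Z_j)$, where $j\in T$ and $f$ is affine on one interval and zero elsewhere\;
let $M$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathcal S^\perp$\;
let $r^X,r^Y$ be the WLS residuals of $X,Y$ on $\mathcal S$ and all columns of $Z$, with weights $w_t$\;
put $\hat t=\sum_tw_tr^X_tr^Y_t\big/\big(\sum_t(w_tr^X_tr^Y_t)^2\big)^{1/2}$\;
reject if $\hat t>z_\alpha$ and all entries of $MX,MY,MZ_1,\dots,MZ_k$ are at most $n^{1/6}$ in absolute value\;
\end{algorithm}

The test $\psi_{T,w}$ keeps its level when $Z_T$ comes first among the conditioning variables. We do not know which pair comes first, so we reject only if all pairs do.

\begin{theorem}\label{thm:upper}
For each $T$ with $|T|=\min(k,2)$, choose a weight $w^T(Z_T)$ that is bounded above and bounded away from zero. Then $\psi_*=\min_T\psi_{T,w^T}$ is valid at level $\alpha$, and so is $\psi_{\mathrm{OLS}}$.

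Under Assumption~\ref{ass}, $\E_{P_n}\psi_{\mathrm{OLS}}\to\Phi(\mu_\emptyset-z_\alpha)$. If the weights are those in \eqref{mu}, then
\[
\limsup_{n\to\infty}\E_{P_n}[1-\psi_*]\le\sum_{|T|=\min(k,2)}\Phi(z_\alpha-\mu_T).
\]
\end{theorem}

The assertions about $\psi_{\mathrm{OLS}}$ are essentially classical, and we include them because the same proof gives them. For $k\ge2$, the two theorems place the smallest asymptotic type II error of a valid test between
\[
\Phi(z_\alpha-\mu_*)\qquad\text{and}\qquad\binom k2\Phi(z_\alpha-\mu_*).
\]
If $(\delta_1,\delta_2)$ is multiplied by $\lambda\to\infty$, both bounds equal $\exp(-(1+o(1))\lambda^2\mu_*^2/2)$. In this sense the constant $\mu_*$ is exact for every $k$ and $\Sigma$.

\begin{corollary}[OLS is most powerful]\label{cor:ols}
Under Assumption~\ref{ass}, suppose that some pair $Z_T$ is independent of the pair of drivers of $X$ and $Y$. Then $\psi_{\mathrm{OLS}}$ has the largest asymptotic power against $P_n$ among all tests that are valid at level $\alpha$.
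\end{corollary}

\begin{corollary}[Threshold at three conditioning variables]\label{cor:three}
Under Assumption~\ref{ass}, suppose that the optimal weight $\gamma/v$ is not almost surely constant.
\begin{enumerate}
\item[(a)] A valid test with asymptotic power $\Phi(\mu_{[k]}-z_\alpha)$ exists if and only if $k\le2$.
\item[(b)] Let $k\ge3$, and let $\varphi_n$ reject if $\hat t>z_\alpha$, where $\hat t$ is computed from linear WLS residuals with weights $\gamma/v$. Then $\sup_K\limsup_n\sup_{Q\in\cN_K}\E_Q\varphi_n=1$.
\end{enumerate}
\end{corollary}

\subsection{Consequences for causal discovery}

Suppose that only $(X,Y,Z)$ is recorded and the other nodes are latent. The decision of any discovery algorithm to join $X$ and $Y$ is then a test in our sense. If its false positive probability is asymptotically at most $\alpha$, uniformly over each $\cN_K$, then Theorem~\ref{thm:lower} bounds its true positive probability. This applies to score-based methods as well.

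When all nodes are recorded, the theorem limits each valid CI test that the PC algorithm calls on a triple $(X,Y,Z)$. It does not show that PC with a weighted test is inconsistent. To delete an edge, PC needs an acceptance at only one separating set, so it may tolerate a test that is invalid at others.

\section{Example}

Take the periodic scale function $h(z)=1+s+s\sin z$ of \citet{gunther}, with strength $s=5$. Let $\Sigma=I$, $\sigma=\tau=h(Z_1)$ and $\delta_2=0$. To reach a given power against a weak confounder, OLS needs asymptotically
\[
\mu_{[k]}^2/\mu_\emptyset^2=\E[h^4]\,\E[h^{-4}]
\]
times as many observations as optimal weighting. Since $\E\sin^2Z_1=(1-e^{-2})/2$, we have $\E h^4>3600$. Also $h\le1.1$ when $|Z_1+\pi/2|\le0.2$, which has probability above $0.045$. The factor therefore exceeds $100$.

A valid test keeps this whole factor when it conditions on $Z_1$, or on $Z_1$ and one irrelevant variable. With a second irrelevant variable, no valid test keeps any of it.

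Exact independence is not essential. Under Assumption~\ref{ass}, let $\varrho$ be the largest canonical correlation between a pair $Z_T$ and the drivers. For Gaussian vectors, $\varrho$ also bounds the correlation between nonlinear functions \citep{kolmogorov}. So \eqref{pyth} gives
\[
\mu_*^2-\mu_\emptyset^2\le\E\,\frac{\E[\gamma-w_\emptyset v\mid Z_T]^2}{\E[v\mid Z_T]}\le\varrho^2\,\frac{\Var(\gamma-w_\emptyset v)}{\inf v}.
\]

\section{Discussion and Outlook}

We have determined how much of the benefit of weighting is compatible with validity under indirect heteroskedasticity. A \textbf{strength} of the bound is that it does not come from the difficulty of estimating weights. It holds when $\sigma$ and $\tau$ are smooth and known, so no choice of window and no iteration of the variance estimate can overcome it. The indirect heteroskedasticity that causes it can be arbitrarily weak at each node.

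The main \textbf{limitation} is the size of the null hypothesis. The construction uses scale functions that oscillate faster as $n$ grows, so it needs uniform validity without a common modulus of continuity. The number of auxiliary nodes does not depend on $n$, but may grow as the bound is approached. We treat only parent-dependent heteroskedasticity, and our power statements concern Gaussian $Z$. The weights that match the bound depend on the alternative. For $k\ge3$, outside the case $\mu_*=\mu_\emptyset$, we determine the best type II error only up to the factor $\binom k2$.

\textbf{Future work} could determine how much smoothness at the other nodes restores the full gain. This points to a different kind of expert knowledge, which concerns the regularity of the scale functions elsewhere in the graph rather than the drivers of $X$ and $Y$.

{\small
\begin{thebibliography}{99}
\bibitem[Berger(1982)]{berger} R.~L. Berger. Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics}, 24, 1982.
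\bibitem[Carroll(1982)]{carroll} R.~J. Carroll. Adapting for heteroscedasticity in linear models. \emph{Annals of Statistics}, 10, 1982.
\bibitem[Chamberlain(1987)]{chamberlain} G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 1987.
\bibitem[Donald and Newey(1994)]{donald} S.~G. Donald and W.~K. Newey. Series estimation of semilinear models. \emph{Journal of Multivariate Analysis}, 50, 1994.
\bibitem[G\"unther et~al.(2022)]{gunther} W.~G\"unther, U.~Ninad, J.~Wahl, and J.~Runge. Conditional independence testing with heteroskedastic data and applications to causal discovery. \emph{NeurIPS}, 2022. arXiv:2306.11498.
\bibitem[Kolmogorov and Rozanov(1960)]{kolmogorov} A.~N. Kolmogorov and Yu.~A. Rozanov. On strong mixing conditions for stationary Gaussian processes. \emph{Theory of Probability and Its Applications}, 5, 1960.
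\bibitem[Lauritzen et~al.(1990)]{lauritzen} S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 20, 1990.
\bibitem[Mesters et~al.(2026)]{mesters} G.~Mesters, A.~Ribot, A.~Seigal, and P.~Zwiernik. Causal discovery under mean independence and linearity. arXiv:2605.04381, 2026.
\bibitem[Niu et~al.(2022)]{niu} Z.~Niu, A.~Chakraborty, O.~Dukes, and E.~Katsevich. Reconciling model-X and doubly robust approaches to conditional independence testing. arXiv:2211.14698, 2022.
\bibitem[Ritov and Bickel(1990)]{ritov} Y.~Ritov and P.~J. Bickel. Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics}, 18, 1990.
\bibitem[Robins et~al.(2009)]{robins} J.~Robins, E.~Tchetgen Tchetgen, L.~Li, and A.~van der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 2009.
\bibitem[Robinson(1987)]{robinson} P.~M. Robinson. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica}, 55, 1987.
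\bibitem[Scheidegger et~al.(2022)]{scheidegger} C.~Scheidegger, J.~H\"orrmann, and P.~B\"uhlmann. The weighted generalised covariance measure. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem[Shah and Peters(2020)]{shahpeters} R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48, 2020.
\bibitem[Shi and Shah(2026)]{shishah} J.~Shi and R.~D. Shah. Conditional independence testing in time series. arXiv:2609.20772, 2026.
\bibitem[Spirtes et~al.(1998)]{spirtes98} P.~Spirtes, T.~Richardson, C.~Meek, R.~Scheines, and C.~Glymour. Using path diagrams as a structural equation modeling tool. \emph{Sociological Methods \& Research}, 27, 1998.
\bibitem[Spirtes et~al.(2000)]{sgs} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.
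\bibitem[van~der Vaart(1998)]{vdv} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[White(1980)]{white} H.~White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48, 1980.
\end{thebibliography}
}

\appendix
\section{Supplement}

The \emph{family} of a node consists of the node and its parents. We use the moralisation criterion of \citet{lauritzen} in the following form. Delete all nodes other than $X$, $Y$, the members of $Z$ and their ancestors. Then $Z$ d-separates $X$ and $Y$ if and only if the remaining nodes outside $Z$ can be split into two sets, one containing $X$ and the other $Y$, so that no family meets both.

\subsection{Proof of Effect~\ref{eff:sides}}

Delete nodes as above, and let $I_1,I_2$ be the two sets. Put a node on side $2$ if its family meets $I_2$, and on side $1$ otherwise. By exchanging the names of $I_1$ and $I_2$ if necessary, we may assume that the last member of $Z_T$ is on side $1$. Let $\cO_1,\cO_2$ be the parts of $\cO$ on the two sides.

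Let $i\in\cO$. In the equation for $V^i$, repeatedly substitute the equations of all variables outside $Z$ that appear on the right. This writes $V^i$ as a linear combination of earlier members of $Z$ plus a linear combination $\tilde V^i$ of noise terms, with coefficients bounded in terms of $K$. A parent outside $Z$ is on the same side as its child. Hence $\tilde V^i$ involves only noise terms from the side of $i$.

Let $A$ consist of the nodes up to and including the last member of $Z_T$ in the causal order, with $A=\emptyset$ if $T=\emptyset$. Given $V^A$, the noise terms of the later nodes are martingale differences, so they are centred and uncorrelated. The two sides share no noise term. In proving (a) and (b), we may therefore drop from each $\tilde V^i$ the noise terms of nodes outside $A$.

The only members of $Z$ in $A$ are those of $Z_T$. So the density of $V^A$ is $p_1(x_1,z_T)\,p_2(x_2,z_T)$, where $x_l$ lists the values on $I_l\cap A$, and $p_l$ is the product of the conditional densities of the nodes of $A$ on side $l$ given their parents. The noise terms of those nodes are functions of $(x_l,z_T)$. The two groups of noise terms are thus independent given $Z_T$, which proves (a).

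The last member of $Z_T$ has no child in $A$ and is on side $1$. It therefore appears neither in $p_2$ nor in the noise terms of side $2$ in $A$. This proves (b). \qed

\subsection{Proof of Effect~\ref{eff:hide}}

Relabel the conditioning variables so that $T=\{1,2\}$. The Cholesky decomposition of $\Sigma$ gives
\begin{equation}\label{chol}
Z_j=\sum_{l<j}\pi_{jl}Z_l+\pi_{jj}\zeta_j,\qquad \pi_{jj}>0,\qquad\zeta\sim N(0,I_k).
\end{equation}
Each $\zeta_{\le j}$ is an invertible linear function of $Z_{\le j}$. A \emph{trigonometric polynomial} is a finite real linear combination of functions $\cos(\omega^\top\zeta+\theta)$ with arbitrary real frequencies and phases. By uniqueness of the Fourier transform, these are dense in $L^2$. Put $D_jF=\zeta_jF-\partial F/\partial\zeta_j$.

\subsubsection{Approximating the conditional covariance}

\begin{lemma}\label{lem:dense}
The functions $\zeta_2\sum_{j=3}^kD_jF_j$, with $F_j$ a trigonometric polynomial in $\zeta_{\le j}$, form a dense subspace of $\{g\in L^2:\E[g\mid\zeta_1,\zeta_2]=0\}$.
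\end{lemma}

\begin{proof}
They lie in this space because $\E[D_jF_j\mid\zeta_{<j}]=0$, by Gaussian integration by parts. Let $g$ in the space be orthogonal to all of them, and put $g_j=\E[g\mid\zeta_{\le j}]$. Fix $j\ge3$ and let $\chi(\lambda)=\E[g_je^{\mathrm i\lambda\zeta_j}\mid\zeta_{<j}]$. Almost surely, $\chi$ is continuously differentiable, and
\[
\E[g_j(\zeta_j-\mathrm i\lambda)e^{\mathrm i\lambda\zeta_j}\mid\zeta_{<j}]=-\mathrm i\,(\chi'(\lambda)+\lambda\chi(\lambda)).
\]
Take for $F_j$ the real and imaginary parts of $\exp(\mathrm i\omega^\top\zeta_{<j}+\mathrm i\lambda\zeta_j)$. This gives
\[
\E\big[\zeta_2\,e^{\mathrm i\omega^\top\zeta_{<j}}\,(\chi'(\lambda)+\lambda\chi(\lambda))\big]=0\qquad\text{for all }\omega,\lambda .
\]
Since $\zeta_2\ne0$ almost surely, Fourier uniqueness shows that almost surely $\chi'(\lambda)+\lambda\chi(\lambda)=0$ for all rational $\lambda$, and hence for all $\lambda$. So $\chi(\lambda)=g_{j-1}e^{-\lambda^2/2}$, and Fourier uniqueness gives $g_j=g_{j-1}$. Therefore $g=g_k=g_2=0$.
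\end{proof}

Choose $F_3,\dots,F_k$ so that $\tilde g=\zeta_2\sum_{j\ge3}D_jF_j$ is within $\epsilon$ of $g$ in $L^2$. Put $F_2=1$, so that $D_2F_2=\zeta_2$.

\subsubsection{Generating the conditioning variables}

We build the graph from a sign $\xi\in\{\pm1\}$. For now, $\xi$ is a fair coin independent of all the Gaussian noise variables. It will become a function of $Z_1$ in the last step. Each occurrence of $N$ denotes a new independent standard normal variable.

Let $Z_1:=\pi_{11}N$. For $j=2,\dots,k$ in turn, write
\[
F_j=\sum_{r=1}^q f_r\cos(\omega_r^\top\zeta_{<j}+\lambda_r\zeta_j+\theta_r).
\]
Introduce a set $J_j$ of new nodes, indexed by $r\le q$ and $o\in\{\pm1\}$:
\begin{align*}
W&:=N,\\
B_{ro}&:=\omega_r^\top\zeta_{<j}+\sqrt2\,\lambda_rW+\sqrt{1+\eta o\xi}\;N,\\
C^\pm_{ro}&:=\sqrt{1\pm\eta\cos(B_{ro}+\theta_r)}\;N .
\end{align*}
Here $\zeta_{<j}$ stands for the corresponding linear function of $Z_{<j}$. Define the node $Z_j$ by \eqref{chol}, with
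\[
\zeta_j=\frac{W+R}{\sqrt2},\qquad R=\frac{\sum_{r,o}(C^+_{ro}+C^-_{ro})+N}{\sqrt{4q+1}} .
\]
This is a linear equation in $Z_{<j}$ and the nodes of $J_j$, with noise of constant variance.

\begin{lemma}\label{lem:gadget}
The vector $Z$ has law $N(0,\Sigma)$ and is independent of $\xi$. Given $(Z,\xi)$, the groups $J_2,\dots,J_k$ are independent. For each $j\ge2$, a fixed linear combination $U_j$ of the nodes of $J_j$ satisfies $\E[U_j\mid Z,\xi]=\xi\,D_jF_j$.
\end{lemma}

\begin{proof}
Fix $j$. Let $\mathcal F$ be generated by $\xi$ and all nodes built before $J_j$, and let $\mathcal B$ be generated by $\mathcal F$, $W$ and the $B_{ro}$. Given $\mathcal B$, the $C^\pm_{ro}$ are independent centred Gaussians, and the variances of $C^+_{ro}$ and $C^-_{ro}$ sum to $2$. So $R$ is standard normal and independent of $\mathcal B$. Consequently $W$, $R$ and the variables $N$ in the equations for the $B_{ro}$ are independent standard normals, independent of $\mathcal F$. In particular $\zeta_j$ is standard normal and independent of $\mathcal F$. This proves the first claim.

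The conditional law of $(J_j,Z_j)$ given $\mathcal F$ depends only on $(Z_{<j},\xi)$. The joint density therefore has one factor for each $J_j$, and that factor involves only $J_j$, $Z_{\le j}$ and $\xi$. This proves the second claim. It also shows that, for functions of $J_j$, conditioning on $(Z,\xi)$ is the same as conditioning on $(\mathcal F,\zeta_j)$.

Gaussian regression gives
\[
\E[C^+_{ro}-C^-_{ro}\mid\mathcal B,R]=\frac{2\eta\cos(B_{ro}+\theta_r)}{\sqrt{4q+1}}\,R .
\]
Averaging over the noise of $B_{ro}$ removes that noise from the cosine and multiplies it by $\exp(-(1+\eta o\xi)/2)$. Moreover $\sum_o o\exp(-(1+\eta o\xi)/2)=-2\xi e^{-1/2}\sinh(\eta/2)$. Hence $\Delta_r=\sum_oo\,(C^+_{ro}-C^-_{ro})$ satisfies
\[
\E[\Delta_r\mid\mathcal F,W,R]=\kappa\,\xi\,R\cos(\omega_r^\top\zeta_{<j}+\sqrt2\lambda_rW+\theta_r)
\]
for a constant $\kappa\ne0$. Write $\sqrt2W=\zeta_j+G$ and $\sqrt2R=\zeta_j-G$, where $G$ is standard normal and independent of $(\mathcal F,\zeta_j)$. Since $\E[(z-G)e^{\mathrm i\lambda G}]=(z-\mathrm i\lambda)e^{-\lambda^2/2}$, we get
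\[
\E[\Delta_r\mid\mathcal F,\zeta_j]=\frac{\kappa\,e^{-\lambda_r^2/2}}{\sqrt2}\;\xi\,D_j\cos(\omega_r^\top\zeta_{<j}+\lambda_r\zeta_j+\theta_r).
\]
Take $U_j=\sqrt2\,\kappa^{-1}\sum_rf_re^{\lambda_r^2/2}\Delta_r$.
\end{proof}

Put $U_X^0=\sum_{j\ge3}U_j$ and $U_Y^0=U_2$. By Lemma~\ref{lem:gadget} and $\xi^2=1$,
\begin{equation}\label{moments}
\E[U^0_X\mid Z]=\E[U^0_Y\mid Z]=0,\qquad\E[U_X^0U_Y^0\mid Z]=\tilde g .
\end{equation}

\subsubsection{Flattening the conditional variances}

Choose a trigonometric polynomial $p=\sum_rp_r\cos(\nu_r^\top\zeta+\vartheta_r)$ within $\epsilon$ of $\E[(U^0_X)^2\mid Z]$ in $L^2$. By shifting phases we may take $p_r>0$. Add a set $J_X$ of new nodes
\[
B'_r:=\nu_r^\top\zeta+N,\qquad C'_r:=\sqrt{1-\eta\cos(B_r'+\vartheta_r)}\;N ,
\]
and put $U_X=U_X^0+\sum_r(p_re^{1/2}/\eta)^{1/2}C'_r$. We have $\E[(C'_r)^2\mid Z]=1-\eta e^{-1/2}\cos(\nu_r^\top\zeta+\vartheta_r)$, and all cross terms vanish. Hence
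\[
\E[U_X^2\mid Z]=\kappa_X+\E[(U_X^0)^2\mid Z]-p,\qquad \kappa_X=\sum_rp_re^{1/2}/\eta .
\]
So $\E[U_X^2\mid Z]$ is within $\epsilon$ of the constant $\kappa_X$ in $L^2$. Define $J_Y$, $U_Y$ and $\kappa_Y$ in the same way, with separate nodes. Then \eqref{moments} holds for $U_X,U_Y$ as well. Nothing so far depends on $n$.

\subsubsection{Proof of part (a)}

Let $\rho=n^{-1/4}$, $d_X=\delta_1-\kappa_X$ and $d_Y=\delta_1-\kappa_Y$. For large $n$, define
\[
X:=a^\top Z+\rho\,U_X+\sqrt{\sigma^2+\rho^2d_X}\;N,\qquad
Y:=b_n^\top Z+\rho\,U_Y+\sqrt{\tau^2+\rho^2d_Y}\;N ,
\]
and let $Q_n$ be the law of $(X,Y,Z)$.

Subtract the linear terms in $Z$. Given $Z$ and $(U_X,U_Y)=(u,u')$, the ratio of the density of $(X,Y)$ to its conditional density under $P_0$ is, by Taylor's theorem in $\rho$,
\[
1+\rho\Big(\frac{ux}{\sigma^2}+\frac{u'y}{\tau^2}\Big)
+\rho^2\Big((u^2+d_X)\frac{x^2-\sigma^2}{2\sigma^4}+(u'^2+d_Y)\frac{y^2-\tau^2}{2\tau^4}+uu'\frac{xy}{v}\Big)+\mathrm{rem}.
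\]
For small $\rho$ we have $|\mathrm{rem}|\le C\rho^3\,\Xi^6\exp(C\rho\,\Xi^2)$, where $\Xi=1+|x|+|y|+|u|+|u'|$ and $C$ does not depend on $n$ or $Z$.

The $P_0$-density of the centred version of $Q_n$ is the average of this ratio over the law of $(U_X,U_Y)$ given $Z$. The term of order $\rho$ vanishes by \eqref{moments}. All scale functions are bounded, so $U_X$ and $U_Y$ are sub-Gaussian, as are $X$ and $Y$ under $P_0$. By Jensen's inequality, the averaged remainder is $O(\rho^3)=o(n^{-1/2})$ in $L^2(P_0)$. Thus $(Q_n)$ has local covariance $\Lambda$ with
\[
\Lambda_{11}=\E[U_X^2\mid Z]+d_X,\qquad\Lambda_{22}=\E[U_Y^2\mid Z]+d_Y,\qquad\Lambda_{12}=\tilde g .
\]
These are within $\epsilon$ of $\delta_1$, $\delta_1$ and $g$, respectively.

\subsubsection{Proof of part (b)}

Divide $\R$ into $n^3$ intervals of equal probability under the law of $Z_1$. For a function $s:\R\to\{\pm1\}$ that is constant on each interval, let $Q_{n,s}$ be the law obtained by replacing $\xi$ with $s(Z_1)$ in all equations.

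This is a model of the form \eqref{scm}. The nodes $B_{ro}$ have driver $Z_1$, the nodes $C^\pm_{ro}$ have driver $B_{ro}$, and $C'_r$ has driver $B'_r$. For large $n$ the model is $K$-bounded, with $K$ independent of $n$ and $s$. No family meets both
\[
\{X\}\cup J_X\cup J_3\cup\dots\cup J_k\qquad\text{and}\qquad\{Y\}\cup J_Y\cup J_2 .
\]
Hence $Q_{n,s}\in\cN_K$. The first paragraph of the proof of Lemma~\ref{lem:gadget} still gives $Z\sim N(0,\Sigma)$. The assertions about drivers and scale functions can be read off the equations.

Now draw $s$ uniformly at random. The $n$ observations of $Z_1$ lie in distinct intervals except with probability at most $\binom n2n^{-3}<1/n$. Given all Gaussian noise variables, on that event the signs $s(Z_{1,t})$, $t\le n$, are independent fair coins. So the mixture of the $Q_{n,s}^{\otimes n}$ can be coupled with $Q_n^{\otimes n}$ to agree on that event. \qed

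\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Under $P_n$ and given $Z$, the pair $(X-a^\top Z,Y-b_n^\top Z)$ is centred Gaussian with covariance
\[
\operatorname{diag}(\sigma^2,\tau^2)+n^{-1/2}\Lambda[\gamma]+O(n^{-1}),
\]
uniformly in $Z$. A first-order expansion of the Gaussian density in its covariance shows that $(P_n)$ has local covariance $\Lambda[\gamma]$.

Let $(Q_n)$ have local covariance $\Lambda$, and subtract the linear terms from both sequences. If a density is $1+n^{-1/2}\ell+o(n^{-1/2})$ in $L^2(P_0)$, then its square root is $1+\frac12n^{-1/2}\ell+o(n^{-1/2})$ in $L^2(P_0)$. The log-likelihood ratio of $n$ observations is then
\[
n^{-1/2}\sum_t\ell(X_t,Y_t,Z_t)-\tfrac12\|\ell\|^2+o_P(1)
\]
under $P_0$ \citep[Lemma~25.14]{vdv}. Apply this to $P_n$ and to $Q_n$. By Le Cam's third lemma, $\log(dP_n^{\otimes n}/dQ_n^{\otimes n})$ converges under $Q_n$ to $N(-m^2/2,m^2)$, where
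\[
m^2=\|\ell_{\Lambda[\gamma]}-\ell_\Lambda\|^2
=\E\left[\frac{(\delta_1-\Lambda_{11})^2}{2\sigma^4}+\frac{(\delta_1-\Lambda_{22})^2}{2\tau^4}+\frac{(\gamma-\Lambda_{12})^2}{v}\right].
\]
By the Neyman--Pearson lemma,
\begin{equation}\label{np}
\limsup_n\E_{Q_n}\varphi_n\le\alpha\quad\Longrightarrow\quad\limsup_n\E_{P_n}\varphi_n\le\Phi(m-z_\alpha).
\end{equation}

If $k\le2$, let $Q_n$ be the law under which $X$ and $Y$ are independent Gaussians given $Z$, with means $a^\top Z$, $b_n^\top Z$ and variances $\sigma^2+c_n^2$, $\tau^2+c_n^2$. These laws lie in a fixed $\cN_K$ and have local covariance $\Lambda[0]$. So \eqref{np} applies with $m^2=\E[\gamma^2/v]=\mu_*^2$.

If $k\ge3$, let $T$ attain $\mu_*$ and put $g=\gamma-vw_T$. Then $\E[g\mid Z_T]=0$. Take $(Q_n)$ from Effect~\ref{eff:hide}. By part (b) and validity, the hypothesis of \eqref{np} holds. By part (a), as $\epsilon\to0$,
\[
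m^2\to\E[(\gamma-g)^2/v]=\E[w_T^2v]=\mu_*^2 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Below, $c,C>0$ denote constants that depend only on $K$, the bounds on the weights, and the order of any moment involved.

\subsubsection{Regularity}

\begin{lemma}\label{lem:reg}
In a $K$-bounded model the following hold.
\begin{enumerate}
\item[(a)] The density of any subvector of $V$ lies between $ce^{-C|x|^2}$ and $Ce^{-c|x|^2}$.
\item[(b)] $\E[|V|^q\mid V^A=z]\le C(1+|z|)^q$ for every set $A$ of nodes and every $q\ge1$.
\item[(c)] For any nodes $i,j$, the function $f(z)=\E[V^j\mid V^i=z]$ is twice differentiable, and $|f''(z)|\le C(1+|z|)^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $V$ is $\prod_i(2\pi h_i^2)^{-1/2}\exp(-\varepsilon_i^2/2h_i^2)$. The linear map from $V$ to $\varepsilon$ and its inverse have bounded norms. This gives (a) for $V$, and integration gives it for subvectors. By (a), $\Pr(|V|>r\mid V^A=z)\le\min\{1,Ce^{C|z|^2-cr^2}\}$. Integrating in $r$ gives (b).

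For (c), let $u$ be the vector of nodes that precede $i$ in a causal order. Later noise terms have conditional mean zero, so $\E[V^j\mid u,V^i]$ is linear in $(u,V^i)$ with bounded coefficients. It therefore suffices to treat a coordinate $V^j$ of $u$.

Let $\mathrm{lin}(u)$ be the linear part of the equation for $V^i$. The density of $u$ given $V^i=z$ is proportional to
\[
p(u)\,h_i^{-1}\exp\big(-(z-\mathrm{lin}(u))^2/2h_i^2\big),
\]
where $h_i$ is a function of $u$. The $z$-derivative of the exponent is $S=-(z-\mathrm{lin}(u))/h_i^2$. It satisfies $|S|\le C(|z|+|u|)$ and $|\partial_zS|\le K^2$. By (a) we may differentiate under the integral, which gives
\[
f''(z)=\Cov(V^j,\partial_zS\mid z)+\E\big[(V^j-f(z))\,(S-\E[S\mid z])^2\mid z\big].
\]
Now apply (b).
\end{proof}

\subsubsection{Level}

Consider any sequence of $K$-bounded null models. Let $|T|\le2$, and suppose that in each model $Z_T$ comes first among the members of $Z$ in a causal order. We show that
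\begin{equation}\label{level}
\limsup_n\E\,\psi_{T,w}\le\alpha .
\end{equation}
This suffices. The set $T=\emptyset$ always qualifies. Each model also has a qualifying set of size $\min(k,2)$, and we may pass to a subsequence along which that set is fixed. Likewise we may assume that the partition in Effect~\ref{eff:sides} is fixed and, by symmetry, that $X\in\cO_1$ and $Y\in\cO_2$.

We identify variables with their data columns. The weighted and Euclidean norms on $\R^n$ are equivalent, and we write $\|\cdot\|$ for either. The letter $L$ denotes a factor $C(\log n)^C$ that may change from line to line.

\emph{Step 1: conditioning on $Z_T$.} For $i\in\cO$, write $\tilde V^i=m^i+e^i$, where $m^i$ is the conditional mean given the columns $Z_T$. Given these columns, the rows $(e^i_t)_{i\in\cO}$ are independent and centred. Consider three conditions on the columns $Z_T$:
\begin{enumerate}
\item[(i)] $|Z_{T,t}|\le\log n$ for all $t$;
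\item[(ii)] $|Z_{T,t}|\le1$ for at least $cn$ indices $t$;
\item[(iii)] $\|Mm^i\|_\infty\le Cn^{1/6}$ for all $i\in\cO$.
\end{enumerate}
Conditions (i) and (ii) hold with probability tending to one, by Lemma~\ref{lem:reg}(a). Under (i), Lemma~\ref{lem:reg}(b) bounds $|m^i_t|$ and every fixed conditional moment of $e^i_t$ by $L$. The projection $\Pi=I-M$ is determined by the columns $Z_T$ and has rank $O(n^{0.3})$. Hence
\begin{equation}\label{small}
\|\Pi e^i\|=O_P(Ln^{0.15}),\qquad\|e^i\|_\infty=O_P(n^{0.1}).
\end{equation}
If the test rejects, its safeguard gives $\|M\tilde V^i\|_\infty\le Cn^{1/6}$. Since $Mm^i=M\tilde V^i-e^i+\Pi e^i$, the probability that the test rejects while (iii) fails tends to zero, for a suitable constant in (iii).

To prove \eqref{level}, it is therefore enough to fix any sequence of columns $Z_T$ that satisfies (i)--(iii) and to show that $\hat t\to N(0,1)$ conditionally. All probabilities below are conditional on these columns.

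\emph{Step 2: independent rows.} We have $\|Mm^i\|\le L\sqrt n$ for all $i$. Let $i\in\cO_2$. If $|T|\le1$, then $m^i=0$ by Effect~\ref{eff:sides}(b), because all variables are centred. If $|T|=2$, then $m^i$ is the regression of $\tilde V^i$ on the first member of $Z_T$. By Lemma~\ref{lem:reg}(c), this function is within $Ln^{-0.6}$ of an affine function on each interval of the grid. In both cases
\[
\|Mm^i\|\le Ln^{-0.1}\qquad(i\in\cO_2).
\]
Define $\bar V^i=Mm^i+e^i$ for $i\in\cO_1$, and $\bar V^i=e^i$ for $i\in\cO_2$. These columns have independent rows. For all $i,j\in\cO$,
\[
\langle M\tilde V^i,M\tilde V^j\rangle=\langle Mm^i+e^i,Mm^j+e^j\rangle-\langle\Pi e^i,\Pi e^j\rangle .
\]
Together with \eqref{small}, this gives
\begin{equation}\label{replace}
\|M\tilde V^i-\bar V^i\|=O_P(Ln^{0.15}),\qquad
\langle M\tilde V^i,M\tilde V^j\rangle=\langle\bar V^i,\bar V^j\rangle+O_P(Ln^{0.4}).
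\end{equation}

\emph{Step 3: the Gram matrix.} Let $\Gamma_{ij}=\E\langle\bar V^i,\bar V^j\rangle/n$ and $\hat\Gamma_{ij}=\langle M\tilde V^i,M\tilde V^j\rangle/n$. By Effect~\ref{eff:sides}(a), $\Gamma$ is block diagonal with respect to $\cO_1,\cO_2$. Its entries are at most $L$ in absolute value. Also
\[
\Var\langle\bar V^i,\bar V^j\rangle\le L(n+\|Mm^i\|^2+\|Mm^j\|^2)\le Ln ,
\]
so $\hat\Gamma=\Gamma+O_P(Ln^{-1/2})$.

In the causal order, the map from $(X,Y,Z)$ to $(Z_T,(\tilde V^i)_{i\in\cO})$ is triangular, with unit diagonal and bounded entries. By Lemma~\ref{lem:reg}(a), in a row with $|Z_{T,t}|\le1$ the conditional density of $\tilde V_t=(\tilde V^i_t)_{i\in\cO}$ is at least $c$ on the unit ball. By equivalence of norms on a finite-dimensional space, such a row satisfies
\begin{equation}\label{nondeg}
\E\,p(\tilde V_t)^2\ge c\,|p|^2
\end{equation}
for every polynomial $p$ of degree at most two, where $|p|$ is the Euclidean norm of its coefficients. By (ii), it follows that $\Gamma\succeq cI$.

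\emph{Step 4: the residuals.} Let $\mathbf a\in\R^\cO$ be the unique vector with $\mathbf a_X=1$, $\mathbf a_Y=0$ and $(\Gamma\mathbf a)_i=0$ for all other $i\in\cO$. Define $\mathbf b$ by exchanging $X$ and $Y$, and define $\hat{\mathbf a},\hat{\mathbf b}$ in the same way from $\hat\Gamma$. The block structure implies that $\mathbf a$ is supported on $\cO_1$ and $\mathbf b$ on $\cO_2$. By Step 3, $|\mathbf a|,|\mathbf b|\le L$, and $\hat{\mathbf a}-\mathbf a$ and $\hat{\mathbf b}-\mathbf b$ are $O_P(Ln^{-1/2})$. The normal equations give
\[
\hat{\mathbf a}^\top\hat\Gamma\hat{\mathbf b}
=\mathbf a^\top\hat\Gamma\mathbf b+\mathbf a^\top(\hat\Gamma-\Gamma)(\hat{\mathbf b}-\mathbf b)
=\mathbf a^\top\hat\Gamma\mathbf b+O_P(L/n).
\]
Passing from $V^i$ to $\tilde V^i$ changes neither the span of the regressors nor the residuals. Hence $r^X=\sum_i\hat{\mathbf a}_iM\tilde V^i$ and $r^Y=\sum_i\hat{\mathbf b}_iM\tilde V^i$.

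Put $x=\sum_i\mathbf a_i\bar V^i$, $y=\sum_i\mathbf b_i\bar V^i$ and $G_t=w_tx_ty_t$. By \eqref{replace}, the numerator of $\hat t$ is $\sum_tG_t+o_P(\sqrt n)$. Moreover $\|r^X-x\|$ and $\|r^Y-y\|$ are $O_P(Ln^{0.15})$. By (iii) and \eqref{small}, $\|x\|_\infty$ and $\|y\|_\infty$ are $O_P(Ln^{1/6})$. So the vectors $(w_tr^X_tr^Y_t)_t$ and $(G_t)_t$ differ by $O_P(Ln^{1/6+0.15})$ in norm. The denominator of $\hat t$ is therefore $(\sum_tG_t^2)^{1/2}+o_P(\sqrt n)$.

\emph{Step 5: the limit.} The $G_t$ are independent. They are centred, because $\E y_t=0$ and $\Cov(x_t,y_t)=0$ by Effect~\ref{eff:sides}(a). As a polynomial in $\tilde V_t$, the product $x_ty_t$ has coefficient $1$ on $\tilde V^X_t\tilde V^Y_t$. So \eqref{nondeg} and (ii) give $s_n^2:=\sum_t\E G_t^2\ge cn$. On the other hand,
\[
\sum_t\E G_t^4\le L\sum_t\big(1+|\E x_t|^4\big)\le L\big(n+\|\E x\|_\infty^2\|\E x\|^2\big)\le Ln^{4/3}=o(s_n^4).
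\]
Lyapunov's theorem gives $\sum_tG_t/s_n\to N(0,1)$, and Chebyshev's inequality gives $\sum_tG_t^2/s_n^2\to1$ in probability. Hence $\hat t\to N(0,1)$, which proves \eqref{level}.

\subsubsection{Power}\label{sec:power}

Work under $P_n$. Let $w$ be any function of $Z$ that is bounded above and bounded away from zero. Let $\Pi'$ be the weighted projection onto a space of dimension $O(n^{0.3})$ that is determined by the columns of $Z$ and contains them. Put $x=X-a^\top Z$ and $y=Y-b_n^\top Z$.

Given $Z$, the rows of $(x,y)$ are independent centred Gaussians with bounded variances. Hence $\|\Pi'x\|$ and $\|\Pi'y\|$ are $O_P(n^{0.15})$, while $\|x\|_\infty$ and $\|y\|_\infty$ are $O_P(\log n)$. The residuals are $x-\Pi'x$ and $y-\Pi'y$, and their inner product is $\langle x,y\rangle-\langle\Pi'x,\Pi'y\rangle$. So replacing them by $x$ and $y$ changes the numerator and the denominator of $\hat t$ by $o_P(\sqrt n)$.

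The products $w_tx_ty_t$ are i.i.d.\ with bounded fourth moments. Their mean is $n^{-1/2}\E[w\gamma]+O(n^{-1})$, and their second moment tends to $\E[w^2v]$. Therefore
\begin{equation}\label{drift}
\hat t\to N\big(\E[w\gamma]/\E[w^2v]^{1/2},\,1\big).
\end{equation}
The mean equals $\mu_T$ for $w=w_T$, and $\mu_\emptyset$ for $w=1$.

It remains to check the safeguard. Since $Z$ is Gaussian, the conditional mean of each of $X,Y,Z_1,\dots,Z_k$ given $Z_T$ is linear in $Z_T$, so $M$ annihilates it. The remainder $e$ is sub-Gaussian and has bounded conditional variance. Hence
\[
\|Me\|_\infty\le\|e\|_\infty+C\|(I-M)e\|=O_P(n^{0.15})=o_P(n^{1/6}).
\]
Thus $\E_{P_n}\psi_{T,w_T}\to\Phi(\mu_T-z_\alpha)$, and likewise for $\psi_{\mathrm{OLS}}$. A union bound over $T$ completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:ols} and~\ref{cor:three}}

In Corollary~\ref{cor:ols}, both $\gamma$ and $v$ are independent of $Z_T$, so $\mu_T=\mu_\emptyset$. By \eqref{pyth}, $\mu_*=\mu_\emptyset$. The two theorems now give the claim.

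In Corollary~\ref{cor:three}, the case $k\le2$ follows from the two theorems, since then $\mu_*=\mu_{[k]}$. Let $k\ge3$, and suppose that $\mu_*=\mu_{[k]}$. By \eqref{pyth}, $\gamma/v=w_T$ almost surely for every pair $T$. Each coordinate is omitted by some pair, and $Z$ has a positive density. So $\gamma/v$ depends on no coordinate, up to null sets, and is constant. This is excluded. Hence $\mu_*<\mu_{[k]}$, and Theorem~\ref{thm:lower} proves (a).

If (b) failed, $\varphi_n$ would be valid at some level $\alpha'<1$. Keep the test fixed and multiply $(\delta_1,\delta_2)$ by $\lambda>0$. By \eqref{drift}, the power tends to $\Phi(\lambda\mu_{[k]}-z_\alpha)$. Theorem~\ref{thm:lower} at level $\alpha'$ then gives $\lambda\mu_{[k]}-z_\alpha\le\lambda\mu_*-z_{\alpha'}$, which is false for large $\lambda$. \qed

\end{document}
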